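\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\He}{d_{\mathrm{H}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{Learning Low-Rank Nonsymmetric\\ Determinantal Point Processes in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every nonsymmetric determinantal point process (NDPP) with a positive semidefinite symmetric part can be learned from a single pass over independent samples. No condition on eigenvalues, entries or identifiability is needed. For rank $r$ and $n$ items, our algorithm reaches excess log-loss $\varepsilon$ from $n\cdot\poly(r,\log n,1/\varepsilon)$ samples. It has update time $O(r^2)$ and keeps $O(nr)$ words together with a stash of $\poly(r,\log(n/\varepsilon))/\varepsilon$ samples. Its last step takes time $O(nr)+(r/\varepsilon)^{O(r^3)}$, so for fixed rank and accuracy the whole algorithm runs in nearly linear time. A second algorithm stores no samples at all, at the price of $(r/\varepsilon)^{O(r^3)}$ further samples. One of these two prices must be paid: for large $r$, a learner that reads at most $2^{r/4}$ samples needs $\Omega(nr+r^2/\varepsilon)$ bits of memory.
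\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) originated as a model of fermions \cite{macchi} and are now a standard tool for modeling random sets in machine learning \cite{kt}. A DPP gives each set, or \emph{basket}, a probability proportional to a principal minor of a kernel matrix.

A symmetric kernel makes any two items repel each other. Nonsymmetric DPPs (NDPPs) also allow attraction, which is needed to describe products that are bought together \cite{brunel,g19}. For a large catalog of $n$ items one uses a kernel $L=V^\top V+B^\top CB$ with $V,B\in\R^{d\times n}$ and $C$ skew-symmetric \cite{g21}. It has rank $r\le 2d$ and takes $O(nd)$ numbers to describe.

Such kernels are usually fitted by many passes of gradient ascent over stored baskets. Reddy et al.\ \cite{reddy} asked for a learner that reads each basket once, whose memory does not grow with the stream, and whose update time is sublinear in $n$. They proposed a gradient method for a surrogate of the likelihood, bounded its time and space, and found that it performs well in experiments. This left open whether any algorithm with these resources provably learns the distribution. Even offline, we know of no algorithm that learns every low-rank NDPP in time close to linear in $n$.

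We answer the question for baskets drawn independently from an NDPP. Our results are as follows (see Table~\ref{tab}).

\medskip\noindent\textbf{Streaming Learning:} We give a one-pass algorithm that learns every such kernel, including singular and non-identifiable ones, from a number of baskets nearly linear in $n$. Its memory is the size of the model plus a stash of baskets, and the number of stashed baskets depends only polylogarithmically on $n$. The only cost exponential in the rank is an additive term in the running time, and that term does not depend on $n$ (Theorem~\ref{thm:stream}).

\medskip\noindent\textbf{Online Learning:} We give a variant that stores no baskets, holds a valid kernel at all times, and has update time polynomial in $r$ and the word length. Its error tends to zero for every kernel (Theorem~\ref{thm:online}). It meets the resource requirements of \cite{reddy}, with space counted in words of logarithmic length.

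\medskip\noindent\textbf{Lower Bounds:} We show that both parts of the memory are needed. The model term is optimal up to the word length. A further $\Omega(r^2/\varepsilon)$ bits are necessary unless the stream is exponentially long in the rank (Theorem~\ref{thm:lower}).

\medskip
The polynomials in our sample bounds have large degree, and we have not optimized them. The algorithms establish what is possible and are not meant as practical replacements for gradient methods.

\begin{table}[h]
\caption{One-pass learning of rank-$r$ NDPPs to excess log-loss $\varepsilon$. Constants and factors polylogarithmic in $n$, $1/\varepsilon$ and the stream length are omitted. Algorithm~\ref{alg:stream} also has a final step of cost $nr+(r/\varepsilon)^{O(r^3)}$.}
\label{tab}
\centering\small\vspace{1mm}
\begin{tabular}{@{}llll@{}}
\toprule
 & \textbf{Baskets} & \textbf{Update Time} & \textbf{Space}\\
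\midrule
Reddy et al.\ \cite{reddy} & no accuracy guarantee & $r^3$ & $nr$\\
Streaming (Alg.~\ref{alg:stream}) & $n\,\poly(r/\varepsilon)$ & $r^2$ & $nr+r^6/\varepsilon$\\
Online (Alg.~\ref{alg:online}) & $n\,\poly(r/\varepsilon)+(r/\varepsilon)^{O(r^3)}$ & $\poly(r)$ & $nr+r^3$\\
\midrule
Lower bound (Thm.~\ref{thm:lower}) & at most $2^{r/4}$ & any & at least $nr+r^2/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Urschel et al.\ \cite{urschel} learn symmetric kernels by the method of moments, with bounds that depend on the smallest nonzero entry and on the cycle structure of the kernel. Brunel \cite{brunel} extends this approach to signed kernels. Gouri\'eroux and Lu \cite{gl} prove that one-pass averaged gradient descent for NDPPs is consistent near a regular parameter, and they point out spurious stationary points elsewhere. For arbitrary data, maximum likelihood is NP-hard already for symmetric DPPs \cite{gjwx}.

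Several of our ingredients have precedents. Rabani et al.\ \cite{rss} use pair statistics to remove the dependence on the domain size when learning mixtures of discrete distributions. Their pair matrix is positive semidefinite and its range contains the mixture components. Ours is indefinite, and we recover the item vectors from it by a nonlinear argument. Our sketch combines the streaming power method \cite{mcj,hp} with polynomial filtering of random vectors \cite{rm}. The description of NDPPs by contractions is from \cite{poinas,gl}, and Lemma~\ref{lem:stable} is an analogue of a trace-distance bound for free fermions \cite{bittel}. We borrow the word ``stash'' from the inference algorithms of \cite{reddy}.

Nietner \cite{nietner} embedded noisy parities in free-fermion distributions to prove computational hardness. Our bound on the stash uses the same idea. We combine it with memory lower bounds for parity learning, which began with Raz \cite{raz}, were extended to noisy labels by Garg et al.\ \cite{gklr}, and were recently made tight \cite{noisy,noisy2}. The main new work in this paper is in the upper bounds.

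\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For distributions $P,Q$, we write $\TV$ for total variation distance, $\KL$ for relative entropy in nats, and $\He^2(P,Q)=\sum_S(\sqrt{P(S)}-\sqrt{Q(S)})^2$. Throughout, $2\le r\le n$ and $0<\varepsilon\le1/2$.

A real square matrix $L$ is \emph{nPSD} if $L+L^\top\succeq0$. Every kernel $V^\top V+B^\top CB$ is nPSD, and every nPSD matrix of rank $r$ has this form with $d=O(r)$. An nPSD matrix $L\in\R^{n\times n}$ defines the distribution
\[
P_L(S)=\frac{\det(L_S)}{\det(I+L)},\qquad S\subseteq[n].
\]
If $L$ has rank at most $r$, then every basket has at most $r$ items. The \emph{marginal kernel} $K=L(I+L)^{-1}$ satisfies $\Pr[T\subseteq S]=\det(K_T)$.

\section{Streaming Learning}\label{sec:stream}

\subsection{Streaming Learning Problem}

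\begin{definition}
An \emph{$\varepsilon$-learner} is given $n$ and $r$, and makes one pass over independent baskets from $P_L$, where $L$ is an unknown nPSD matrix of rank at most $r$. From its final memory state it produces a distribution $Q$. For every such $L$ it must achieve $\KL(P_L\|Q)\le\varepsilon$ with probability at least $0.9$.
\end{definition}

Equivalently, the expected log-likelihood of the output on a new basket is within $\varepsilon$ of the best possible. Our algorithms output NDPPs, while our lower bounds allow any $Q$. We measure space in words of $O(\log(n/\varepsilon))$ bits and time in word operations.

\subsection{Sketching and Decoding with a Stash}

\begin{algorithm}[t]
\caption{\textsc{Sketch-Decode}: streaming learning of low-rank NDPPs}
\label{alg:stream}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$, $r$, $\varepsilon$ and a stream of baskets
\State \textbf{Output:} an nPSD kernel of rank at most $2r$
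\State Read $b$ baskets and set $w_i\gets(\text{fraction containing } i+\nu^2/n)^{1/2}$ for all $i$\label{ln:w}
\State $Z\gets G$, where $G\in\R^{n\times s}$ has independent entries uniform on $[-1,1]$
\For{$\ell$ rounds}
  \State $Y\gets Z$
  \For{$q$ rounds} $Y\gets Y-\textsc{Mult}(\textsc{Mult}(Y))$ \EndFor
  \State $Z\gets Z-Y$
\EndFor
\State $Z\gets\textsc{Mult}(Z)$\label{ln:z}
\State For all $i$, let $f_i$ be the point of $\Gamma^s$ nearest to $(\text{row $i$ of }Z)/w_i$\label{ln:label}
\State Store the next $m$ baskets in the stash
\State $\hat\theta\gets$ a descriptor maximizing $\sum_{S\in\text{stash}}\ln\bar P_\theta(S)$, each sum computed to within $1$
\State \textbf{return} $\hat L=L_{\hat\theta}+\nu n^{-2r}V_0^\top V_0$\label{ln:out}
\end{algorithmic}
\end{algorithm}

\textbf{Outline of Algorithm~\ref{alg:stream}}: Each item has a hidden vector in $\R^r$. The probability that two items occur together is a quadratic form in each of their vectors. This form vanishes when the vectors coincide, and the nPSD condition makes it at least the squared area that they span in a suitable metric. We show that, as a result, an item's row of the co-occurrence matrix determines the relevant part of its vector up to sign. The same holds for a random projection of the row to $O(r)$ coordinates, which we call the item's \emph{label}.

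The labels can be computed in the stream with $O(nr)$ words. The rule that turns labels into vectors is unknown, but it is specified by only $O(r^3)$ numbers, whatever the value of $n$. A small stash therefore suffices to choose among all possible rules.

\paragraph{Parameters.} Let $C_0$ be a large absolute constant, and let $\nu$ be the largest power of $1/2$ that is at most $(\varepsilon/(r\log_2n))^{C_0}$. Set
\[
s=10r,\qquad \ell=\lceil\log_2n\rceil,\qquad q=\nu^{-20},\qquad b=n\nu^{-63}.
\]
Let $\Gamma$ be the set of multiples of $\nu^7$ in $[-\nu^{-3},\nu^{-3}]$, and let $\mathcal N=\{v\in\Gamma^r:\|v\|\le1/\nu\}$. Let $V_0$ be the $r\times n$ matrix whose column $i$ is $(1,i,\dots,i^{r-1})^\top$. It is fixed and is never stored.

\paragraph{Multiplication.} For a basket $S$, let $A(S)$ be the $n\times n$ matrix with entry $1/(2rw_iw_j)$ at each pair of distinct $i,j\in S$, and zeros elsewhere. A call to $\textsc{Mult}(Y)$ reads $b$ new baskets and returns $\hat AY$, where $\hat A$ is the average of their matrices $A(S)$. The product is accumulated one basket at a time.

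\paragraph{Candidates.} A \emph{descriptor} is a tuple $\theta=(F_0,F_1,\dots,F_s,M)$ of $r\times r$ matrices with entries in $\Gamma$, where $M$ is nPSD. The set $\Theta$ of descriptors has size $\nu^{-O(r^3)}$. Write $F(v)=(v^\top F_kv)_{k=1}^s$. For a label $f$, let $v_\theta(f)$ be the lexicographically first $v\in\mathcal N$ with
\begin{equation}\label{eq:test}
|v^\top F_0v-1|\le2\nu\qquad\text{and}\qquad\|F(v)-f\|\le\nu^4,
\end{equation}
and let $v_\theta(f)=0$ if there is none. Let $X_\theta$ be the $r\times n$ matrix with columns $w_iv_\theta(f_i)$. Define
\[
L_\theta=X_\theta^\top MX_\theta,\qquad
\bar P_\theta=(1-\nu)P_{L_\theta}+\nu\cdot\mathrm{Uniform}\{S:|S|\le r\}.
\]
Every $L_\theta$ is nPSD. Finally, set
\[
\beta=13r\ln(1/\nu)+2r^2\ln n,\qquad \alpha=\frac{\varepsilon}{7(2+\beta)},\qquad
m=\Big\lceil\frac2\alpha\ln\big(300\,|\Gamma|^{(s+2)r^2}\big)\Big\rceil .
\]

\begin{theorem}\label{thm:stream}
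Algorithm~\ref{alg:stream} is an $\varepsilon$-learner, and its output is an nPSD kernel of rank at most $2r$. It reads $n\,(r\log n/\varepsilon)^{O(1)}$ baskets with update time $O(r^2)$. It uses $O(nr+r^3)$ words and a stash of $O(r^5\log^2(n/\varepsilon)/\varepsilon)$ baskets. After the last basket it runs for time $O(nr)+(r/\varepsilon)^{O(r^3)}$.
\end{theorem}

The proof is in Appendix~\ref{app:stream}. Once $n\ge r^5\log^2(n/\varepsilon)/\varepsilon$, the total space is $O(nr)$ words, which is the size of the model itself.

\section{Online Learning}

An online learner must also hold a valid kernel at every step and discard each basket after use.

\begin{algorithm}[t]
\caption{\textsc{Online-Decode}: online learning without a stash}
\label{alg:online}
\begin{algorithmic}[1]
\State \textbf{Input:} $n$, $r$ and a stream of baskets
\State \textbf{Output:} an nPSD kernel at every time, initially $0$
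\For{$\varepsilon=1/2,1/4,1/8,\dots$}
  \State Run lines \ref{ln:w}--\ref{ln:label} of Algorithm~\ref{alg:stream}
  \For{each $\theta\in\Theta$ in turn}
    \State Average $\ln\bar P_\theta(S)$ over $\lceil\beta^2m/\alpha\rceil$ new baskets, to within $\alpha/2$
    \State If this is the largest average so far for the current $\varepsilon$, set $\hat\theta\gets\theta$
  \EndFor
  \State Replace the current kernel by $L_{\hat\theta}+\nu n^{-2r}V_0^\top V_0$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Outline of Algorithm~\ref{alg:online}}: The stash lets all descriptors be tested on the same baskets. We instead test each descriptor on new baskets and remember only the best score. The extra baskets are added to those used by the sketch, and their number is not multiplied by $n$. We repeat the procedure with decreasing $\varepsilon$.

\begin{theorem}\label{thm:online}
At every time $t$, Algorithm~\ref{alg:online} holds an nPSD kernel $L_t$ of rank at most $2r$. It uses $O(nr+r^3)$ words of $O(\log(nt))$ bits, and its update time is $\poly(r,\log(nt))$. There is an absolute constant $C$ with the following property. For every nPSD kernel $L$ of rank at most $r$, every $\varepsilon$, and every
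\[
t\ \ge\ n\,(r\log_2 n/\varepsilon)^{C}+(r/\varepsilon)^{Cr^3},
\]
independent baskets from $P_L$ give $\KL(P_L\|P_{L_t})\le\varepsilon$ with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:online}.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,r_0>0$ such that the following hold for $r_0\le r\le n$ and $\varepsilon\le1/300$.
\begin{enumerate}
\item Every $\varepsilon$-learner uses at least $c\,nr$ bits of memory.
\item Every $\varepsilon$-learner that reads at most $2^{r/4}$ baskets uses at least $c\,r^2/\varepsilon$ bits of memory.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. When $r$ is at least a large multiple of $\log(n/\varepsilon)$, Algorithm~\ref{alg:stream} reads fewer than $2^{r/4}$ baskets. Its memory is then optimal among such learners, up to logarithms and the power of $r$ in the stash term. For $\varepsilon=n^{-2}$ and large $n$, the second bound exceeds $O((nr+r^3)\log n)$ bits. So a term exponential in the rank cannot be removed from Theorem~\ref{thm:online}.

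\paragraph{The role of the nPSD condition.} Low rank alone does not make pair statistics informative. Split the items into $r\ge3$ groups of even size $g$, arranged in a cycle. Give the items hidden signs $\chi_j$ that sum to zero in each group. Let $L_{ij}=1/g$ if $i$ and $j$ share a group, $L_{ij}=\chi_j/(2g)$ if $j$ lies in the group after that of $i$, and $L_{ij}=0$ otherwise.

Rows within a group are equal. So $L$ has rank at most $r$, and $\det(L_S)=0$ if $S$ meets a group twice. Otherwise $\det(L_S)=g^{-|S|}$ when $|S|<r$, and $\det(L_S)=g^{-r}(1-(-2)^{-r}\prod_{j\in S}\chi_j)$ when $|S|=r$. These minors are nonnegative and define a DPP. Yet the joint law of any $r-1$ items is independent of the signs, and the full baskets are planted noisy $r$-XOR constraints. For that problem the known polynomial-time algorithms need about $n^{r/2}$ samples (see \cite{fpv}). Theorem~\ref{thm:stream} shows that kernels of the form $V^\top V+B^\top CB$ never present this obstacle.

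\section{Conclusion}

Every low-rank NDPP with an nPSD kernel can be learned in one pass from nearly linearly many baskets, using memory for the model and a small stash. The stash can be traded for a number of baskets that is exponential in a power of the rank, and some such trade is necessary. It remains open whether a one-pass learner with this memory can attain the optimal statistical rate in $\varepsilon$, whether symmetric kernels need a stash, and what can be guaranteed when the data only approximately follow an NDPP.

\appendix

\section{Streaming Learning Details}\label{app:stream}

We take $C_0$ large enough that $\nu\le1/(1000r^2\ell^2)$. Besides the standard inequalities $\He^2\le2\TV$, $\He^2\le\KL$ and $2\TV^2\le\KL$, we use four facts.
\begin{itemize}
\item \emph{Schur test.} If $N$ is symmetric with nonnegative entries and $Nw\le cw$ entrywise for a positive vector $w$, then $\|N\|\le c$.
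\item \emph{Matrix Bernstein} \cite{tropp}. Let $Y_k$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_k\|\le R$ and $\|\sum_k\E Y_k^2\|\le v$. Then $\Pr[\|\sum_kY_k\|\ge t]\le2n\exp(-t^2/(2v+2Rt/3))$.
\item \emph{Cube slicing} \cite{ball}. If $g$ is uniform on $[-1,1]^n$ and $\|y\|=1$, then $y^\top g$ has density at most $1/\sqrt2$.
\item \emph{Bounded likelihood ratios} \cite{bm}. If $P(S)\le e^\beta Q(S)$ for all $S$, then
\begin{equation}\label{eq:klh}
\KL(P\|Q)\le(2+\beta)\,\He^2(P,Q).
\end{equation}
\end{itemize}

\subsection{Stability and a Normal Form}

Let $L$ be nPSD. Then $\|(I+L)x\|\ge\|x\|$ and $\|(I+L)x\|\ge\|(L-I)x\|$ for all $x$. Since $2K-I=(L-I)(I+L)^{-1}$, this gives
\begin{equation}\label{eq:basic}
\|(I+L)^{-1}\|\le1,\qquad\det(I+L)\ge1,\qquad\|2K-I\|\le1.
\end{equation}
The sign of the determinant follows by continuity along $tL$, $0\le t\le1$.

Let $\Sigma_S$ be the diagonal matrix with $+1$ on $S$ and $-1$ elsewhere, and put $U=2K-I$. Row $i$ of $(I+\Sigma_SU)/2$ is row $i$ of $L(I+L)^{-1}$ if $i\in S$, and row $i$ of $(I+L)^{-1}$ otherwise. Hence
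\begin{equation}\label{eq:parity}
P_L(S)=\det\big((I+\Sigma_SU)/2\big).
\end{equation}

\begin{lemma}\label{lem:stable}
If $L,L'$ are nPSD with marginal kernels $K,K'$, then
\[
\TV(P_L,P_{L'})\le2\|K-K'\|_*\le2\|L-L'\|_*.
\]
\end{lemma}

\begin{proof}
The second inequality follows from $K-K'=(I+L')^{-1}(L-L')(I+L)^{-1}$ and \eqref{eq:basic}.

For the first, consider any real $U$ with $\|U\|\le1$. The determinants in \eqref{eq:parity} are nonnegative, by continuity along $tU$. They sum to $1$, by multilinearity in the rows. Fix a family of sets and let $g(U)\in[0,1]$ be the sum over that family. The polynomial $g$ is affine along every direction of rank one. We claim that for unit vectors $x,y$, the derivative of $g$ at $U$ in direction $xy^\top$ has absolute value at most $1$.

Write a singular value decomposition $U=\sum_i\sigma_ia_ib_i^\top$. The derivative is affine in each $\sigma_i\in[-1,1]$. So it suffices to treat $\sigma_i=\pm1$, that is, orthogonal $U$. We bound two kinds of directions.
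\begin{itemize}
\item For a unit vector $z$, the function $g(U-tUzz^\top)$ is affine and lies in $[0,1]$ for $t\in[0,2]$. So the derivative in direction $Uzz^\top$ is at most $1/2$ in absolute value.
\item Let $z\perp y$ be a unit vector, and let $R_t$ be the rotation by angle $t$ in their plane. The matrix $R_t-I$ is supported on that plane, where its determinant is $2-2\cos t$. Therefore $g(UR_t)=c_0+c_1\cos t+c_2\sin t$ for some constants. This lies in $[0,1]$, so $|c_2|\le1/2$. This bounds the derivative in direction $U(zy^\top-yz^\top)$.
\end{itemize}
The matrix $zy^\top+yz^\top$ is a difference of two rank-one orthogonal projections. So the derivative in direction $Uzy^\top$ is at most $\frac12(1+\frac12)=\frac34$ in absolute value. Write $U^\top x=y\cos\phi+z\sin\phi$ for a suitable $z$. The derivative in direction $xy^\top$ is then at most $\frac12|\cos\phi|+\frac34|\sin\phi|\le1$, as claimed.

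Consequently the derivative in any direction $\Delta$ is at most $\|\Delta\|_*$. Integrating along the segment from $2K-I$ to $2K'-I$ completes the proof.
\end{proof}

From now on $L$ is the true kernel. Expanding $\|2K-I\|\le1$ shows that $\|Kx\|^2$ and $\|K^\top x\|^2$ are both at most $x^\top Kx$. Thus $K$ and $K^\top$ have the same null space, and hence the same range. We can therefore write
\[
K=X^\top WX,\qquad X=(x_1,\dots,x_n)\in\R^{r\times n},\qquad XX^\top=I,\qquad\|2W-I\|\le1.
\]
Let $H$ and $J$ be the symmetric and skew-symmetric parts of $W$. Then $\|W\|\le1$, $0\preceq H\preceq I$, and
\begin{equation}\label{eq:W}
\max\{\|Wv\|^2,\ \|W^\top v\|^2,\ \|Jv\|^2\}\le v^\top Hv\qquad\text{for all }v.
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(u,v)=(u^\top Hu)(v^\top Hv)-(u^\top Hv)^2+(u^\top Jv)^2.
\end{equation}
Then $\kappa(u,u)=0$. The marginals are $p_i:=\Pr[i\in S]=x_i^\top Hx_i$, and for $i\ne j$,
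\[
\Pr[i,j\in S]=K_{ii}K_{jj}-K_{ij}K_{ji}=\kappa(x_i,x_j).
\]

\subsection{Accuracy of the Sketch}

Let $\pi_i=w_i^2$, where $w_i$ is the stored value from line~\ref{ln:w}, computed with relative error at most $\nu^2/8$. By the scalar Bernstein inequality and a union bound, with probability at least $0.99$ we have $|\pi_i-(p_i+\nu^2/n)|\le\nu^2(p_i+\nu^2/n)$ for all $i$. We condition on such weights. Since $\sum_ip_i\le r$, they satisfy
\begin{equation}\label{eq:pi}
\pi_i\ge\frac{p_i}2,\qquad\pi_i\ge\frac{\nu^2}{2n},\qquad\sum_i\pi_i\le2r,\qquad\sum_i|\pi_i-p_i|\le2r\nu^2.
\end{equation}

Put $u_i=x_i/w_i$ and $A=\E A(S)$. Then $A_{ij}=w_iw_j\kappa(u_i,u_j)/(2r)$ for all $i,j$, including $i=j$. Since $\kappa(u,v)$ is linear in $uu^\top$, the rank of $A$ is at most $r^2$. Also $(Aw)_i\le rp_i/(2rw_i)\le w_i$, so $\|A\|\le1$.

A single call to \textsc{Mult} approximates $A$ only in operator norm, which is too weak to approximate $AG$. The loops in the algorithm improve this to an approximation in Frobenius norm.

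\begin{lemma}\label{lem:sketch}
With probability at least $0.98$, the matrix $Z$ after line~\ref{ln:z} satisfies $\|Z-AG\|_F\le\nu^8$.
\end{lemma}

\begin{proof}
\emph{One batch.} For a basket $S$, let $y$ have entries $1/w_i$ on $S$ and $0$ elsewhere. Then $2rA(S)=yy^\top-\mathrm{diag}(y_i^2)$ and $\|y\|^2\le2rn/\nu^2$, so $\|A(S)\|\le n/\nu^2$. Entrywise,
\[
A(S)w\le y/2,\qquad A(S)y\le(n/\nu^2)y,\qquad\E y\le2w.
\]
The Schur test gives $\|\E A(S)^2\|\le n/\nu^2$. By matrix Bernstein, a batch has $\|\hat A-A\|>\nu^{30}$ with probability at most $2n\exp(-b\nu^{62}/(4n))=2ne^{-1/(4\nu)}$. So with probability at least $0.99$, all $2q\ell+1$ batches satisfy $\|\hat A-A\|\le\nu^{30}$. Assume this.

\emph{The ideal filter.} Let $R=I-(I-A^2)^q$. It has rank at most $r^2$, and $0\preceq R\preceq I$. For $|\lambda|\le1$,
\[
|\lambda|\big(1-(1-(1-\lambda^2)^q)^\ell\big)\le\ell|\lambda|e^{-q\lambda^2}\le\ell/\sqrt q.
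\]
Hence $\|AR^\ell-A\|_F\le r\ell\nu^{10}$.

\emph{The actual filter.} In exact arithmetic, $Z=\tilde AG$ with $\tilde A=\hat A\hat R_\ell\cdots\hat R_1$. Here each $\hat R_k$ is $I$ minus a product of $q$ matrices of the form $I-\hat A'\hat A''$. Each of these is within $3\nu^{30}$ of the contraction $I-A^2$. Therefore
\[
\|\hat R_k-R\|\le(1+3\nu^{30})^q-1\le\zeta:=6\nu^{10}.
\]
So each of the $\ell+1$ factors of $\tilde A$ is a contraction of rank at most $r^2$ plus an error of norm at most $\zeta$. It follows that $\|\tilde A-AR^\ell\|\le2(\ell+1)\zeta$.

Let $E$ be the ordered product of the $\ell+1$ errors. Then $\|E\|_F\le\sqrt n\,\zeta^{\ell+1}\le\zeta$. Replacing the factors by their errors one at a time shows that $\tilde A-E$ has rank at most $(\ell+1)r^2$. Thus $\tilde A-AR^\ell-E$ has rank at most $(\ell+2)r^2$ and norm at most $(2\ell+3)\zeta$. Altogether,
\[
\|\tilde A-A\|_F\le r\ell\nu^{10}+r\sqrt{\ell+2}\,(2\ell+3)\zeta+\zeta\le\nu^9.
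\]
The matrix $G$ is independent of $\tilde A$, so $\E_G\|(\tilde A-A)G\|_F^2\le s\nu^{18}/3$. By Markov's inequality, $\|(\tilde A-A)G\|_F\le19\sqrt r\,\nu^9$ with probability at least $0.99$.

\emph{Rounding.} The computation has $(n/\nu)^{O(1)}$ operations. All partial products of the factors above have norm $O(1)$. So every intermediate number has size $(n/\nu)^{O(1)}$, and every rounding error, including those in storing $G$, is amplified by at most $(n/\nu)^{O(1)}$. Fixed-point words of $O(\log(n/\nu))=O(\log(n/\varepsilon))$ bits therefore add at most $\nu^9$ to the error. (On overflow, which lies in the failure event, values are clipped.) The total is at most $\nu^8$.
\end{proof}

\subsection{A Row Determines Its Item}

For $v\in\R^r$, define $a(v)\in\R^n$ by $a(v)_j=w_j\kappa(v,u_j)/(2r)$. Row $i$ of $A$ is $w_ia(u_i)$. The vector $a(v)$ is linear in $vv^\top$, so these vectors span a subspace of dimension at most $r^2$. Let $\tau_i$ be the $i$th diagonal entry of the orthogonal projection onto that subspace. Then $\sum_i\tau_i\le r^2$.

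\begin{lemma}\label{lem:row}
For every item $i$ and every $v\in\R^r$,
\[
(v^\top Hv)(u_i^\top Hu_i)-(v^\top Hu_i)^2\ \le\ 2r\sqrt{\tau_i/\pi_i}\;\|a(v)-a(u_i)\|.
\]
\end{lemma}

\begin{proof}
Every vector $y$ in the subspace satisfies $|y_i|\le\sqrt{\tau_i}\,\|y\|$. Take $y=a(v)-a(u_i)$. Since $\kappa(u_i,u_i)=0$, we have $y_i=w_i\kappa(v,u_i)/(2r)$. By \eqref{eq:kappa}, $\kappa(v,u_i)$ is at least the left side of the claim.
\end{proof}

No singular value of $A$ appears in this bound. This is why the algorithm needs no conditioning assumption.

\subsection{Some Candidate Is Accurate}

\begin{lemma}\label{lem:cand}
With probability at least $0.95$ over lines \ref{ln:w}--\ref{ln:label}, some $\theta^*\in\Theta$ satisfies $\TV(P_L,P_{L_{\theta^*}})=O(r\nu^{1/8})$. The implied constant does not depend on $C_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: the true decoding rule.} Write $\kappa(v,u_j)=v^\top Q_jv$ with $Q_j$ symmetric. We have $u_j^\top Hu_j=p_j/\pi_j\le2$. So \eqref{eq:W} and \eqref{eq:kappa} give $0\preceq Q_j\preceq4I$, however long $u_j$ may be. Put
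\[
F^*_k=\frac1{2r}\sum_jG_{jk}w_jQ_j,\qquad F^*(v)=(v^\top F_k^*v)_{k=1}^s=G^\top a(v).
\]
Then $\E\sum_k\|F_k^*\|_F^2\le\frac s3\cdot\frac{2r\cdot16r}{4r^2}=\frac{80r}3$. So with probability at least $0.99$,
\begin{equation}\label{eq:F}
\textstyle\sum_k\|F_k^*\|_F^2\le3000r.
\end{equation}
Let $F_0,F_1,\dots,F_s$ be $H,F_1^*,\dots,F_s^*$ rounded entrywise to $\Gamma$. For $v\in\mathcal N$,
\begin{equation}\label{eq:round}
|v^\top F_0v-v^\top Hv|\le r\nu^5,\qquad\|F(v)-F^*(v)\|\le4r^{3/2}\nu^5.
\end{equation}
Let $v_i$ be the vector that these matrices decode from $f_i$.

\emph{Step 2: most items are good.} Let $z_i$ be row $i$ of $Z$. Call $i$ \emph{good} if all of the following hold:
\begin{enumerate}
\item[(a)] $\|u_i\|\le1/\nu$;
\item[(b)] $\tau_i\le\pi_i/\nu^2$;
\item[(c)] $|u_i^\top Hu_i-1|\le\nu$;
\item[(d)] $\|z_i/w_i-F^*(u_i)\|\le\nu^7$;
\item[(e)] $\|F^*(v)-F^*(u_i)\|\ge\nu\,\|a(v)-a(u_i)\|$ for all $v\in\mathcal N$.
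\end{enumerate}
Give item $i$ mass $\pi_i$. By Markov's inequality, the items violating (a), (b), (c), (d) have mass at most $r\nu^2$, $r^2\nu^2$, $2r\nu$, $\nu^2$ respectively. These bounds use, in order, $\sum_i\pi_i\|u_i\|^2=r$, $\sum_i\tau_i\le r^2$, \eqref{eq:pi} and Lemma~\ref{lem:sketch}.

For fixed $i$ and $v$, the inequality in (e) fails with probability at most $(\sqrt2\nu)^s$, by cube slicing applied to each column of $G$. Since $|\mathcal N|\le(3\nu^{-8})^r$, a fixed item violates (e) with probability at most $(96\nu^2)^r\le\nu$. So with probability at least $0.99$, the items violating (e) have mass at most $200r\nu$.

The failure probabilities so far, including that of \eqref{eq:pi}, sum to at most $0.05$. Outside these events, the items that are not good have mass $O(r\nu)$.

\emph{Step 3: good items are decoded correctly.} By \eqref{eq:test} and \eqref{eq:round}, every item has either $v_i=0$ or $|v_i^\top Hv_i-1|\le3\nu$.

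Let $i$ be good. By (a), (d) and \eqref{eq:F}, the coordinates of $z_i/w_i$ lie in $[-\nu^{-3},\nu^{-3}]$. Hence
\begin{equation}\label{eq:label}
\|f_i-F^*(u_i)\|\le(1+\sqrt s)\nu^7.
\end{equation}
Round the coordinates of $u_i$ toward zero to get $v\in\mathcal N$. Then $\|vv^\top-u_iu_i^\top\|_F\le2\sqrt r\,\nu^6$. So $|v^\top Hv-u_i^\top Hu_i|\le2r\nu^6$, and $\|F^*(v)-F^*(u_i)\|\le110r\nu^6$ by \eqref{eq:F}. Together with (c), \eqref{eq:round} and \eqref{eq:label}, this shows that $v$ passes the test \eqref{eq:test}. Therefore $v_i$ passes it too.

By \eqref{eq:round} and \eqref{eq:label} again, $\|F^*(v_i)-F^*(u_i)\|\le2\nu^4$. By (e), $\|a(v_i)-a(u_i)\|\le2\nu^3$. Lemma~\ref{lem:row} and (b) now give
\[
(v_i^\top Hu_i)^2\ge(1-3\nu)(1-\nu)-4r\nu^2\ge1-5\nu.
\]
Changing the signs of columns of $X_\theta$ does not change the principal minors of $L_\theta$. So for the analysis we may assume $v_i^\top Hu_i\ge0$. Then
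\[
\|H^{1/2}(v_i-u_i)\|^2\le(1+3\nu)+(1+\nu)-2(1-5\nu)=14\nu.
\]
For an item that is not good, the same quantity is at most $8$, because $v_i^\top Hv_i$ and $u_i^\top Hu_i$ are at most $2$. Let $\hat X$ have columns $w_iv_i$. Summing over all items with weights $\pi_i$,
\begin{equation}\label{eq:X}
\|H^{1/2}(\hat X-X)\|_F^2=O(r\nu).
\end{equation}

\emph{Step 4: the middle matrix.} The bound \eqref{eq:X} says little about directions in which $H$ is small, so we remove them. Let $\lambda=\nu^{1/4}$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue at least $\lambda$, and put
\[
W'=(1-\lambda)\Pi W\Pi,\qquad M'=W'(I-W')^{-1}.
\]
Then $\|M'\|\le1/\lambda$ and $M'=\Pi M'\Pi$. By \eqref{eq:W}, $\|W'y\|^2\le y^\top W'y$ for all $y$. For $x=(I-W')y$ we have $x^\top M'x=y^\top W'y-\|W'y\|^2$, so $M'$ is nPSD. The kernel $L'=X^\top M'X$ has marginal kernel $X^\top W'X$.

By \eqref{eq:W}, both $\|W(I-\Pi)\|$ and $\|(I-\Pi)W\|$ are at most $\sqrt\lambda$. So $\|W-W'\|\le3\sqrt\lambda$, and Lemma~\ref{lem:stable} gives $\TV(P_L,P_{L'})\le6r\nu^{1/8}$.

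By \eqref{eq:X}, $\|\Pi(\hat X-X)\|_F=O(\sqrt r\,\nu^{3/8})$. Since $\|X\|_F=\sqrt r$,
\[
\|L'-\hat X^\top M'\hat X\|_*\le\lambda^{-1}\|\Pi(\hat X-X)\|_F\big(\|\Pi X\|_F+\|\Pi\hat X\|_F\big)=O(r\nu^{1/8}).
\]
Finally, let $M$ be $M'$ rounded entrywise to $\Gamma$, plus $r\nu^7I$. It is nPSD, its entries lie in $\Gamma$, and $\|M-M'\|\le2r\nu^7$. Since $\|\hat X\|_F^2\le2r/\nu^2$, we get $\|\hat X^\top(M-M')\hat X\|_*\le4r^2\nu^5$. A second use of Lemma~\ref{lem:stable} proves the claim for $\theta^*=(F_0,\dots,F_s,M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stream}}

Condition on the event of Lemma~\ref{lem:cand}, and let $\delta=\TV(P_L,\bar P_{\theta^*})=O(r\nu^{1/8})$. Write $x=r\log_2n/\varepsilon\ge4$, so that $\nu\le x^{-C_0}$. The numbers $m$, $\beta$ and $1/\alpha$ are bounded by a fixed polynomial in $x$ and $C_0$. So a large enough absolute constant $C_0$ ensures
\begin{equation}\label{eq:small}
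100m\delta\le1,\qquad2(2+\beta)\delta\le\alpha,\qquad12\nu\le\alpha.
\end{equation}

\paragraph{Selection.} The stash is independent of the candidates. By \eqref{eq:small}, it can be coupled to equal $m$ independent draws from $\bar P_{\theta^*}$ with probability at least $0.99$. Consider such draws, and a descriptor with $\He^2(\bar P_\theta,\bar P_{\theta^*})>\alpha$. It can be selected only if its likelihood ratio against $\theta^*$ is at least $e^{-2}$. Markov's inequality for the square root of this ratio bounds the probability by $e(1-\alpha/2)^m\le e/(300|\Theta|)$. A union bound shows that, with overall probability at least $0.93$,
\begin{equation}\label{eq:sel}
\He^2(P_L,\bar P_{\hat\theta})\le4\delta+2\alpha\le3\alpha.
\end{equation}

\paragraph{From Hellinger distance to log-loss.} Let $\sigma=\nu n^{-2r}$. The term added in line~\ref{ln:out} has nuclear norm $\sigma\|V_0\|_F^2\le\nu$. By Lemma~\ref{lem:stable}, $\TV(\bar P_{\hat\theta},P_{\hat L})\le3\nu$. Hence $\He^2(P_L,P_{\hat L})\le6\alpha+12\nu\le7\alpha$.

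Let $|S|\le r$. The columns of $V_0$ indexed by $S$ are linearly independent integer vectors, so their Gram determinant is at least $1$. If $D\succ0$ and $N$ is nPSD, then $\det(D+N)\ge\det D$, by \eqref{eq:basic} applied to $D^{-1/2}ND^{-1/2}$. Therefore $\det(\hat L_S)\ge\sigma^r$.

The kernel $\hat L$ has rank at most $2r$, and $1+\|\hat L\|\le1+2r^2\nu^{-5}+\nu\le\nu^{-6}$. So $\det(I+\hat L)\le\nu^{-12r}$. Thus $P_{\hat L}(S)\ge\sigma^r\nu^{12r}=e^{-\beta}$ on the support of $P_L$. By \eqref{eq:klh},
\[
\KL(P_L\|P_{\hat L})\le7\alpha(2+\beta)=\varepsilon.
\]

\paragraph{Resources during the stream.} The sketch uses a constant number of $n\times s$ arrays. To process a basket in \textsc{Mult}, compute $h=\sum_{j\in S}Y_j/w_j$, where $Y_j$ is row $j$ of $Y$. Then add $(h-Y_i/w_i)/(2rbw_i)$ to row $i$ of the result, for each $i\in S$. This takes time $O(rs)=O(r^2)$.

After line~\ref{ln:label}, we sort the labels and record the total mass $\sum\pi_i$ of each distinct label. This sorting, the computation of the weights and the array operations between batches take total time $n\nu^{-O(1)}$. We perform them at one step per arriving basket, on a fixed schedule, and ignore those baskets. So the update time is $O(r^2)$ in the worst case, and the number of baskets is $n\nu^{-O(1)}$. The bound on $m$ follows from $\beta=O(r^2\log(n/\varepsilon))$ and $\ln|\Gamma|=O(\log(n/\varepsilon))$.

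\paragraph{Resources of the final step.} We enumerate the descriptors, each of which takes $O(r^3)$ words. There are at most $\min\{n,\nu^{-O(r)}\}$ distinct labels. For a given descriptor we decode all of them by scanning $\mathcal N$, in time $\nu^{-O(r)}$ and $O(nr)$ words. The label masses then give $X_\theta X_\theta^\top$ without a pass over the items, and hence
\[
\det(I_n+L_\theta)=\det(I_r+MX_\theta X_\theta^\top).
\]
Each value $\bar P_\theta(S)$ needs one more determinant of order at most $r$. These determinants, and the test that $M$ is nPSD, are computed exactly by fraction-free elimination in $O(r^3)$ words and time $\poly(r,\log(n/\varepsilon))$.

The search therefore takes time $(r\log_2n/\varepsilon)^k$ for some $k=O(r^3)$. This is at most $(\log_2n)^{2k}+(r/\varepsilon)^{2k}$. Moreover, $(\log_2n)^{2k}\le n$ unless $\log_2n\le16k^2$. So the time is at most $n+(r/\varepsilon)^{O(r^3)}$. Writing out $X_{\hat\theta}$ and $M$ takes time $O(nr)$. \qed

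\section{Online Learning Details}\label{app:online}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Consider the round with parameter $\varepsilon$, and condition on the event of Lemma~\ref{lem:cand}. There are at most $n^{2r}$ sets of size at most $r$, so $\ln\bar P_\theta(S)\in[-\beta,0]$ for each of them. Each descriptor is tested on at least $2\beta^2\alpha^{-2}\ln(300|\Theta|)$ baskets. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every computed average is within $\alpha$ of $\E\ln\bar P_\theta(S)$. Then \eqref{eq:klh} and \eqref{eq:small} give
\[
\He^2(P_L,\bar P_{\hat\theta})\le\KL(P_L\|\bar P_{\hat\theta})\le\KL(P_L\|\bar P_{\theta^*})+2\alpha\le2(2+\beta)\delta+2\alpha\le3\alpha.
\]
This is \eqref{eq:sel}. The argument after it shows that the kernel of this round has error at most $\varepsilon$, with overall probability at least $0.94$.

As before, work that does not belong to a single basket is done at one step per ignored basket, on a fixed schedule. This now includes enumerating the descriptors and decoding the labels for each one. The update time is then $\poly(r,\log(n/\varepsilon))$. The round has a deterministic length of
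\[
n\nu^{-O(1)}+\nu^{-O(r^3)}\le n(r\log_2 n/\varepsilon)^{O(1)}+(r/\varepsilon)^{O(r^3)}.
\]
The memory holds the arrays of Algorithm~\ref{alg:stream}, two descriptors, two scores, counters, and the previous kernel. This is $O(nr+r^3)$ words. A round lasts at least $1/\varepsilon$ steps, so the round in progress at time $t$ has $1/\varepsilon\le2t$. Words of $O(\log(nt))$ bits therefore suffice.

Now fix $\varepsilon$ and $t$ as in the theorem. Summing the lengths of the rounds shows that, for large enough $C$, the last round completed by time $t$ has parameter at most $\varepsilon$. Which round this is does not depend on the data, so its guarantee applies to $L_t$.
\end{proof}

\section{Lower Bound Details}\label{app:lower}

In \emph{noisy parity with correlation $\rho$}, a secret $x\in\mathbb F_2^k$ is chosen uniformly. The learner makes one pass over independent pairs $(a,y)$, where $a\in\mathbb F_2^k$ is uniform and $y=a\cdot x$ with probability $(1+\rho)/2$. We use the following case of \cite[Theorem 3.1]{noisy}.

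\begin{theorem}[\cite{noisy}]\label{thm:lpn}
There are $c_1,c_2>0$ such that, for all sufficiently large $k$ and all $0<\rho\le1$, a learner with at most $2^{k/3}$ samples and at most $c_1k^2/\rho^2$ bits of memory recovers $x$ with probability at most $2^{-c_2k}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A successful learner outputs $Q$ with $\TV(P_L,Q)\le\sqrt{\varepsilon/2}$.

\emph{Part 1.} Split the items into parts of sizes $\lfloor r/2\rfloor$ and $n-\lfloor r/2\rfloor$. Form $N=\Omega(nr)$ disjoint pairs of possible edges between the parts. Take a binary code of length $N$, distance at least $N/4$ and size $2^{\Omega(N)}$. Each codeword selects one edge from every pair, which gives a bipartite graph $E$ with $N$ edges.

Let $L_E$ be skew-symmetric, with entry $1/\sqrt N$ on each edge of $E$ directed from the first part to the second, and $0$ on non-edges. It is nPSD of rank at most $r$. The singular values $\sigma_j$ of its off-diagonal block satisfy $\sum_j\sigma_j^2=1$, so $\det(I+L_E)=\prod_j(1+\sigma_j^2)\le e$. Every edge of $E$ therefore has probability at least $1/(eN)$ as a basket, and every other pair has probability $0$.

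Distinct codewords thus give distributions at distance at least $1/(4e)>2\sqrt{\varepsilon/2}$. So each output is accurate for at most one codeword. Choose the codeword uniformly and fix the learner's random bits so that the success probability stays at least $0.9$. The number of final memory states is then at least $0.9\cdot2^{\Omega(N)}$.

\emph{Part 2.} Let $k=r-1$ and $\rho=3\sqrt\varepsilon<1$. We use only the items in $[r]$; the others get zero rows and columns. For $x\in\mathbb F_2^k$, let $T=\{i:x_i=1\}\cup\{r\}$. Let $U\in\R^{r\times r}$ be the weighted adjacency matrix of one directed cycle through $T$ (a loop if $|T|=1$). Give its edges weights $\pm\rho^{1/|T|}$, with signs chosen so that $\det(U_T)=\rho$. All other nonempty principal minors of $U$ vanish, and $\|U\|<1$.

The kernel $L=(I+U)(I-U)^{-1}$ is nPSD, because $z^\top Lz=\|v\|^2-\|Uv\|^2$ for $z=(I-U)v$. Its marginal kernel satisfies $2K-I=U$. By \eqref{eq:parity},
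\[
P_L(S)=2^{-r}\big(1+\rho\,(-1)^{|T\setminus S|}\big),\qquad S\subseteq[r].
\]
This is exactly the law of the set of zero coordinates of a noisy parity sample $(a,y)\in\mathbb F_2^r$. Two different secrets give distributions at distance $\rho/2>2\sqrt{\varepsilon/2}$. So an $\varepsilon$-learner recovers $x$ with probability at least $0.9$, using the same memory and the same number of samples. Since $2^{r/4}\le2^{k/3}$ for $r\ge4$, Theorem~\ref{thm:lpn} shows that for large $r$ it needs more than $c_1(r-1)^2/(9\varepsilon)$ bits.
\end{proof}

\end{document}
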